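# A Graph Neural Network Sampler with Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor sampling makes graph neural networks (GNN) trainable on large graphs, and the choice of neighbors can be learned with a multi-armed bandit. For a node that samples $k$ of its $D$ neighbors during $T$ steps of SGD, Zhang, Wipf, Gan and Song obtained regret $O((D\ln D)^{1/3}(T\sqrt{\ln T})^{2/3})$ against a dynamic oracle. Under the same assumptions, and for both of their reward functions, we give a deterministic sampler whose regret is $O((D-k)\ln T)$ on every training trajectory. This also beats $\sqrt{DT\ln T}$, the optimal rate for noiseless bandits with the same variation budget. A two-layer GCN shows that our bound is optimal up to an absolute constant. We then consider the harder problem in which the sampler is scored against the full neighborhood mean but observes only sampled embeddings. For $k\le D/4$, its minimax regret under the same drift limit is $\Theta(D^{1/3}\sqrt{kT})$.

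## 1 Introduction

Graph convolution networks (GCN) [1] compute the representation of a node from those of its neighbors. The number of nodes involved grows quickly with depth, so large models are commonly trained on a few sampled neighbors per node [2]. The best neighbors to sample depend on embeddings that change during training and are seen only when computed. This led Liu et al. [3] to learn the sampler with a bandit algorithm.

Zhang et al. [4] introduced a reward that favors neighbors close to the neighborhood mean, together with a practical version computable from the sample. They showed that SGD with step size $1/t$ limits the total variation of the rewards to $O(\ln T)$. Their sampler, Thanos, comes with a regret bound of order $(T\sqrt{\ln T})^{2/3}$, which nearly matches the lower bound of Besbes et al. [5] for general bandits with that variation. We know of no better published bound for this sampling problem.

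In Section 2.3 we explain why GCN training is easier than the general problem. The feedback is noiseless, and the learning rate bounds the drift at each individual step. The first property alone leads no further than $\sqrt{DT\ln T}$ [6, 7]. In Section 3 we use both. We bound the accumulated error of cached observations, and we introduce a potential that handles the dependence of the practical reward on the sampled set.

Section 4 contains our main result, a regret bound of $O((D-k)\ln T)$ for both rewards, and a matching lower bound. We call the sampler *Loki*, for "Logarithmic-regret Optimism with Known Increments". Section 5 determines the optimal regret for the exact reward when only sampled embeddings are observed, a case not covered by [4]. All proofs are in the appendices.

## 2 Background

### 2.1 Graph Neural Networks and Neighbor Sampling

**Graph Neural Networks.** We use the model of [4]. At training step $t$, an $L$-layer GCN computes
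$$h^{(l+1)}_{v,t}=\sigma\Big(\sum_{i\in\mathcal N_v}a_{vi}h^{(l)}_{i,t}W^{(l)}_t\Big),\qquad h^{(0)}_{i,t}=x_i ,$$
with fixed edge weights $a_{vi}>0$ and features $x_i$. The parameters follow SGD on a stochastic loss: $W^{(l)}_{t+1}=W^{(l)}_t-\alpha_t\nabla_{W_t^{(l)}}\widehat{\mathcal L}$.

**Neighbor Sampling.** Fix a node $v$ and a layer $l\ge1$, and identify $\mathcal N_v$ with $[D]=\{1,\dots,D\}$. Write $z_{i,t}=a_{vi}h^{(l)}_{i,t}$ and $\bar z_t=\frac1D\sum_i z_{i,t}$. The sampler selects a set $S_t$ of $k$ neighbors, where $1\le k<D$. The aggregate $D\bar z_t$ is then estimated by $\frac Dk\sum_{i\in S_t}z_{i,t}$. We put $m=D-k$.

### 2.2 Neighbor Sampling as a Multi-Armed Bandit

The *exact* and *practical* rewards of [4] are, for $i\in[D]$,
$$r_{i,t}=2z_{i,t}^\top\bar z_t-\|z_{i,t}\|^2=\|\bar z_t\|^2-\|z_{i,t}-\bar z_t\|^2,\tag{1}$$
$$\tilde r_{i,t}=\mathrm{ReLU}\Big(2z_{i,t}^\top\,\frac1k\sum_{j\in S_t}z_{j,t}-\|z_{i,t}\|^2\Big).\tag{2}$$

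The embeddings at step $t$ are fixed before $S_t$ is drawn, but they may depend on all earlier choices. The environment is thus *non-oblivious*. The sampler learns about it only through feedback:

- Under **reward feedback** it sees $r_{i,t}$ for $i\in S_t$. The analysis of (1) in [4] supplies this to the algorithm.
- Under **embedding feedback** it sees $z_{i,t}$ for $i\in S_t$. Thanos reads this to compute (2).

The regret studied in [4], and its pathwise version, are
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_{|N|=k}\sum_{i\in N}\mathbb E\,r_{i,t}-\mathbb E\sum_{i\in S_t}r_{i,t}\Big),\qquad 
\mathcal R^*(T)=\sum_{t=1}^T\Big(\max_{|N|=k}\sum_{i\in N}r_{i,t}-\sum_{i\in S_t}r_{i,t}\Big),$$
and likewise for $\tilde r$. Always $\mathcal R(T)\le\mathbb E\,\mathcal R^*(T)$, with equality when the rewards are not random. For $k=1$ and reward (1), $D^2\mathcal R^*(T)$ is the total squared aggregation error in excess of the oracle's.

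Theorem 3 of [4] states that, for $\alpha_t=1/t$ and either reward, Thanos satisfies
$$\mathcal R(T)\le\bar C\,(D\ln D)^{1/3}(T\sqrt{\ln T})^{2/3}.\tag{3}$$

### 2.3 Limitation of Existing Guarantees

**Noise in the Lower Bound.** The $T^{2/3}$ lower bound of [5] relies on noisy rewards. In the model above, one observation reveals the current value of a neighbor exactly. At layer $l=1$, where Thanos computes its rewards, exact observation is also cheap because $\sum_j a_{ij}x_j$ can be precomputed [8].

**Coarseness of the Variation Budget.** Consider noiseless rewards in $[0,1]$, with $k=1$ and known total variation $V\ge1$. The minimax regret is $\Theta(\min\{T,\,D+\sqrt{DVT}\})$ by a theorem of X. Zhang [7], which sharpens Wei et al. [6]. So no argument using only $V=O(\ln T)$ can beat $\sqrt{DT\ln T}$. The hard instances spend their budget in sudden changes at unknown times, which SGD with a small step size cannot produce.

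**Unobserved Rewards.** Evaluating (1) requires the whole neighborhood. Running Thanos on (2) avoids this, but then (3) bounds the regret for (2). It gives no guarantee for (1) under embedding feedback.

## 3 Towards a Finer Account of Drift

### 3.1 Revisiting the Training Dynamic of GCN

We keep the assumptions of [4], where matrix norms are spectral:

- **Lipschitz activation:** $\sigma$ is $C_\sigma$-Lipschitz and $\sigma(0)=0$.
- **Bounded parameters:** $\|W_t^{(l)}\|\le C_\theta$ for all $t$ and $l$.
- **Bounded gradients:** $\sum_{l=0}^{L-1}\|\nabla_{W_t^{(l)}}\widehat{\mathcal L}\|\le C_g$ for all $t$.

Let $\bar D$ be the largest degree, $\bar A$ the largest edge weight, and $C_x=\max_u\|\sum_{i\in\mathcal N_u}a_{ui}x_i\|$. Put
$$G=C_\sigma C_\theta\bar D\bar A,\qquad C_z=G^{l-1}\bar AC_\sigma C_xC_\theta,\qquad C_d=G^{l-1}\bar AC_\sigma C_xC_g .$$

**Lemma 1 (Per-Step Drift; Lemma 1 of [4]).** *On every trajectory, for all $i$ and $t$,*
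$$\|z_{i,t}\|\le C_z,\qquad \|z_{i,t+1}-z_{i,t}\|\le\delta_t:=C_d\alpha_t .\tag{4}$$

We call an embedding process *admissible* if it satisfies (4). Our upper bounds use no other property of the network. Let $\mathbb B$ be the ball of radius $C_z$ about the origin, and let $\Lambda_T=\sum_{t<T}\delta_t$.

Thanos is tuned with $C_r=3C_z^2$, $\bar C_v=12C_zC_d$ and $T$. Our samplers use the same two constants and do not need $T$.

### 3.2 Bounding the Staleness

Let $\hat z_{i,t}$ and $\hat r_{i,t}$ be the last values observed for neighbor $i$ before step $t$, initially zero. Define the *radii*
$$b_{i,1}=C_z,\qquad b_{i,t+1}=\delta_t+b_{i,t}\mathbf 1\{i\notin S_t\}.\tag{5}$$
At most $m$ members of $S_t$ lie outside the oracle's set, so the relevant uncertainty is
$$B_t=\max\Big\{\sum_{i\in A}b_{i,t}:\ A\subseteq S_t,\ |A|\le m\Big\}.$$

**Lemma 2 (Staleness Budget).** *For every admissible process and every sequence of $k$-sets $S_t$,*
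$$\|z_{i,t}-\hat z_{i,t}\|\le b_{i,t},\qquad |r_{i,t}-\hat r_{i,t}|\le6C_zb_{i,t},\qquad \sum_{t=1}^TB_t\le2m(C_z+\Lambda_T).$$

Sampling a neighbor resets its radius, so no unit of its drift is charged twice.

### 3.3 Handling the Set-Dependent Reward

Reward (2) needs a further idea. Changing $S_t$ moves the sample mean, so $\tilde r_{i,t}$ can jump by a constant even when all embeddings stand still. We therefore use no variation bound for $\tilde r$. For $z=(z_1,\dots,z_D)$, define instead
$$\Phi(z,S)=\min_c\sum_{i\in S}\|z_i-c\|^2,\qquad H(z,S)=\Phi(z,[D])-\Phi(z,S).$$

**Lemma 3 (Potential).** *For $z,z'\in\mathbb B^D$ and $|S|=k$,*
$$0\le H(z,S)\le4mC_z^2,\qquad |H(z,S)-H(z',S)|\le8mC_z\max_i\|z_i-z_i'\| .$$

We will select neighbors close to the previous sample mean. Up to staleness and drift, any regret at step $t$ then forces at least as large an increase of $H$ at step $t+1$. These increases telescope.

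## 4 Main Result: Loki and Logarithmic Regret

> **Algorithm 1: Loki**
>
> **Input:** $k$, $C_z$, $C_d$, $\{\alpha_t\}$. Set $c_1=0$. For $t=1,2,\dots$:
>
> 1. Compute an index for each neighbor.
>    - Reward (1), reward feedback: $U_{i,t}=-\hat r_{i,t}-6C_zb_{i,t}$.
>    - Reward (2), embedding feedback: $U_{i,t}=\|\hat z_{i,t}-c_t\|^2-4C_zb_{i,t}$.
> 2. Let $S_t$ consist of the $k$ neighbors with smallest index, breaking ties by label.
> 3. Run the training step with $S_t$. Cache the feedback and update the radii by (5).
> 4. For reward (2), set $c_{t+1}=\frac1k\sum_{i\in S_t}z_{i,t}$.

Each step makes one top-$k$ selection and observes exactly $k$ neighbors. The first version stores two scalars per neighbor. The second stores one embedding and one scalar per neighbor.

**Theorem 4 (Regret Bound).** *For either reward, any step sizes, any admissible process and every $T\ge1$, Algorithm 1 satisfies*
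$$\mathcal R^*(T)\le24\,(D-k)\,C_z\Big(C_z+C_d\sum_{t<T}\alpha_t\Big)$$
*on every trajectory. In particular, for GCN training with $\alpha_t=1/t$,*
$$\mathcal R(T)\le(D-k)\big(8C_r+2\bar C_v(1+\ln T)\big).\tag{6}$$

The dependence on $T$ falls from polynomial in (3) to logarithmic in (6), at the price of a factor linear in $D-k$. The bound is also linear in $C_r$, whereas the constant $\bar C$ in (3) is exponential in $C_r$. The next theorem shows that neither $D-k$ nor $\ln T$ can be improved.

**Theorem 5 (Lower Bound).** *Let $D\ge3$, $1\le k<D$, $C_z,C_d>0$ and $\alpha_t=1/t$, and let $T$ be sufficiently large in terms of these parameters. Consider any randomized sampler, even one receiving both kinds of feedback. There is a two-layer GCN, trained on the squared loss along a fixed sequence of training nodes, that satisfies the assumptions with these values of $C_z,C_d$ at $l=1$ and has*
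$$\mathcal R(T)\ge\frac{(D-k)\,C_zC_d\ln T}{1728}$$
*for reward (1). If $k\ge3$, the same statement holds for $\mathbb E\,\mathcal R^*(T)$ with reward (2).*

A sharper analysis of Thanos could not give (6), because its uniform exploration alone costs $\Omega(\sqrt T)$ (Appendix D). Table 1 compares the guarantees.

**Table 1.** Regret for $\alpha_t=1/t$ and large $T$, with $C_z,C_d$ fixed. The first row omits the dependence on $k$.

| Method | Reward | Feedback | Regret | Matching lower bound |
|---|---|---|---|---|
| Thanos [4] | (1) / (2) | reward / embedding | $(D\ln D)^{1/3}(T\sqrt{\ln T})^{2/3}$ | no |
| Noiseless bandits [6, 7], $k=1$, oblivious | (1) | reward | $\sqrt{DT\ln T}$ | given only a variation budget |
| Loki | (1) | reward | $(D-k)\ln T$ | $D\ge3$ |
| Loki | (2) | embedding | $(D-k)\ln T$ | $k\ge3$, for $\mathbb E\,\mathcal R^*$ |
| Loki with probes | (1) | embedding | $D^{1/3}\sqrt{kT}$ | $k\le D/4$, for $\mathbb E\,\mathcal R^*$ |

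## 5 The Exact Reward from Sampled Embeddings

Suppose the sampler is scored by (1) but receives only embedding feedback. Neighbors far from the mean are costly to sample, yet their movement shifts $\bar z_t$ and can decide which of the remaining neighbors is best. Algorithm 2 in Appendix A therefore adds occasional probes and uses them to estimate $\bar z_t$.

**Theorem 6 (Embedding Feedback).** *Consider reward (1) with embedding feedback and $\alpha_t=1/t$.*

*(a) For every admissible process, Algorithm 2 satisfies*
$$\mathbb E\,\mathcal R^*(T)\le208\,D^{1/3}\sqrt{kC_z^3C_d\,T}+O(\ln T),$$
*where the implied constant depends only on $D,k,C_z,C_d$.*

*(b) There is an absolute constant $c>0$ with the following property. If $k\le D/4$ and $T$ is sufficiently large in terms of $D,k,C_z,C_d$, then for every randomized sampler some admissible non-oblivious process in $\mathbb R^2$ gives*
$$\mathbb E\,\mathcal R^*(T)\ge c\,D^{1/3}\sqrt{kC_z^3C_d\,T}.$$

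The exponent $1/3$ comes from a bias-variance trade-off. If embeddings move by $\epsilon$ between probes, cached values are accurate to about $D\epsilon$. Averaging $n$ random corrections to the cache gives noise $D\epsilon/\sqrt n$ and bias $n\epsilon$, which balance at $n=D^{2/3}$. Part (b) shows that no sampler does better. Unlike Theorem 5, it concerns the class (4) rather than a specific GCN.

## 6 Related Work

Bandit neighbor sampling originates in [3]. The model, both rewards and Lemma 1 are from [4]. Variation budgets were studied with noise in [5] and with vanishing noise in [6, 7]. Krishnamurthy and Gopalan [9] assume a per-step drift limit $\delta$ with noisy rewards and obtain the rate $\tilde\Theta(T\delta^{1/3})$. Slivkins and Upfal [10] treat Brownian drift, including the case where a pull reveals the current state. An index formed from the last observation and the largest possible change since then appears in Sato and Ito [11], for a different model and benchmark.

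Cached values serve as control variates in SAGA [12] and in GCN training [8], and our estimate of $\bar z_t$ has that form. El Hanchi and Stephens [13] use cached gradients and decreasing step sizes to obtain $O(T^{2/3})$ dynamic regret for importance sampling. Alternating between a mean and its nearest points is the descent step of Lloyd [14] and of Rousseeuw and Van Driessen [15], which we turn into a regret argument. Theorem 5 adapts the standard hidden-change construction [6]. Lower bounds in which the adversary reacts to being observed appear, for example, in Qian and Wei [16].

## 7 Conclusion

Using the drift of each SGD step reduces the regret of bandit neighbor sampling from $\tilde O(T^{2/3})$ to the optimal $O((D-k)\ln T)$. When the exact reward must be inferred from sampled embeddings, the optimal rate is $D^{1/3}\sqrt{kT}$ for $k\le D/4$. As in the analysis of [4], sampled embeddings are assumed to be observed exactly, so noise from sampling at lower layers is not covered. Our results concern regret, and we make no empirical claim about test accuracy.

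## A The Algorithm with Probes

> **Algorithm 2: Loki with probes**
>
> Put $n=\lceil D^{2/3}\rceil$ and $\lambda=C_z/(knC_d)$. Divide time into consecutive periods $s=1,2,\dots$ of length $\tau_s=1+\lceil\lambda s\rceil\ge2$. Let $t_s$ be the first step of period $s$, with $t_1=1$. At each step $t$ of period $s$:
>
> 1. Let $c_t$ be the projection of $\frac1n\sum_{u=s-n}^{s-1}Y_u$ onto $\mathbb B$, or $c_t=0$ if $s\le n$.
> 2. If $t=t_s$, draw $J_s$ uniformly from $[D]$ and put it in $S_t$. If $t=t_s+1$, put neighbor $1+(s\bmod D)$ in $S_t$. These are the *probes*.
> 3. Fill the rest of $S_t$ with the remaining neighbors of smallest index $\|\hat z_{i,t}-c_t\|^2-4C_zb_{i,t}$, and observe the embeddings.
> 4. If $t=t_s$, set $Y_s=z_{J_s,t}-\hat z_{J_s,t}+\frac1D\sum_i\hat z_{i,t}$.
> 5. Update the cache and the radii.

## B The Proof of the Lemmas

We use two elementary facts throughout. First, for $x,x',c\in\mathbb B$,
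$$\big|\|x-c\|^2-\|x'-c\|^2\big|=|(x-x')^\top(x+x'-2c)|\le4C_z\|x-x'\|.\tag{7}$$
Second, if $|\hat f_i-f_i|\le\beta_i$ and $|\hat f_j-f_j|\le\beta_j$, then
$$\hat f_i-\beta_i\le\hat f_j-\beta_j\quad\Longrightarrow\quad f_i-f_j\le2\beta_i,\tag{8}$$
because $f_i-2\beta_i\le\hat f_i-\beta_i\le\hat f_j-\beta_j\le f_j$.

**Proof of Lemma 1.** We recall the argument of [4]. Let $M_l=\sup_{i,t}\|h^{(l)}_{i,t}\|$. The assumptions give $M_1\le C_\sigma C_xC_\theta$ and $M_{l+1}\le GM_l$, so $M_l\le G^{l-1}C_\sigma C_xC_\theta$.

Fix $t$. Put $\Delta_l=\max_i\|h^{(l)}_{i,t+1}-h^{(l)}_{i,t}\|$ and $g_l=\|\nabla_{W_t^{(l)}}\widehat{\mathcal L}\|$. Then $\Delta_1\le\alpha_tC_\sigma C_xg_0$. Changing the inputs and the weights of a layer one at a time gives
$$\Delta_{l+1}\le G\Delta_l+\alpha_tC_\sigma\bar D\bar AM_lg_l\le G\Delta_l+\alpha_tG^lC_\sigma C_xg_l .$$
By induction, $\Delta_l\le\alpha_tG^{l-1}C_\sigma C_x\sum_{j<l}g_j$. Multiplying the bounds on $M_l$ and $\Delta_l$ by $\bar A$ gives (4). ∎

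**Proof of Lemma 2.** The first inequality follows by induction from (4) and (5).

On $\mathbb B\times\mathbb B$, the function $2x^\top c-\|x\|^2$ is $4C_z$-Lipschitz in $x$ by (7), and $2C_z$-Lipschitz in $c$. Hence $|r_{i,t+1}-r_{i,t}|\le6C_z\delta_t$. Since $|r_{i,1}|\le3C_z^2$, the same induction gives the second inequality.

For the third, put $P_t=\sum_{i\notin S_t}b_{i,t}$. For $t\ge2$, (5) gives $\sum_{i\in[D]}b_{i,t}=P_{t-1}+D\delta_{t-1}$, and therefore
$$\sum_{i\in S_t}(b_{i,t}-\delta_{t-1})=P_{t-1}-P_t+m\delta_{t-1}.$$
Every summand on the left is nonnegative. Restricting the sum to at most $m$ elements yields $B_t\le P_{t-1}-P_t+2m\delta_{t-1}$. Sum over $2\le t\le T$, and use $P_1=mC_z$, $P_T\ge0$ and $B_1\le mC_z$. ∎

**Proof of Lemma 3.** Let $c_S$ be the mean of $z_i$ over $S$, which attains $\Phi(z,S)$, and let $\bar z=c_{[D]}$. The first claim follows from
$$\Phi(z,S)\le\Phi(z,[D])\le\sum_{i\in[D]}\|z_i-c_S\|^2\le\Phi(z,S)+4mC_z^2 .$$
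For $i\notin S$, we have $\nabla_{z_i}H=2(z_i-\bar z)$, of norm at most $4C_z$. For $i\in S$,
$$\nabla_{z_i}H=2(c_S-\bar z)=\frac{2m}D\,(c_S-c_{[D]\setminus S}),$$
of norm at most $4mC_z/D$. These $D$ norms sum to at most $8mC_z$. Integrating along the segment from $z$ to $z'$ proves the second claim. ∎

## C The Proof of the Regret Bound (Theorem 4)

For any $k$-sets $S$ and $N$, the sets $S\setminus N$ and $N\setminus S$ have the same size, which is at most $\min\{k,m\}$. To *pair* $S$ with $N$ means to fix a bijection between these two differences.

**Exact reward.** Pair $S_t$ with an optimal set $N_t$. For a pair $i\in S_t\setminus N_t$, $j\in N_t\setminus S_t$, we have $U_{i,t}\le U_{j,t}$. Lemma 2 and (8), with $f=-r$, give $r_{j,t}-r_{i,t}\le12C_zb_{i,t}$. Thus
$$\mathcal R^*(T)\le12C_z\sum_{t\le T}B_t\le24mC_z(C_z+\Lambda_T).$$

**Practical reward.** Write $z_t=(z_{i,t})_{i\in[D]}$ and $f_{i,t}=\|z_{i,t}-c_{t+1}\|^2$. Since $c_{t+1}\in\mathbb B$ is the sample mean at step $t$,
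$$\tilde r_{i,t}=\mathrm{ReLU}(\|c_{t+1}\|^2-f_{i,t}),\qquad\sum_{i\in S_t}f_{i,t}=\Phi(z_t,S_t).$$
Let $N_t$ consist of $k$ neighbors with smallest $f_{i,t}$. It maximizes the total practical reward, since ReLU is nondecreasing.

Pair $S_t$ with $N_t$. Each pair $i\in S_t\setminus N_t$, $j\in N_t\setminus S_t$ has $f_{i,t}\ge f_{j,t}$. As ReLU is 1-Lipschitz, $\tilde r_{j,t}-\tilde r_{i,t}\le f_{i,t}-f_{j,t}$. The regret at step $t$ is therefore at most
$$\rho_t:=\Phi(z_t,S_t)-\sum_{j\in N_t}f_{j,t},\qquad\text{and}\qquad\rho_t\le4mC_z^2 .$$

Now let $t<T$. The cache at step $t+1$ also approximates the embeddings of step $t$:
$$\|z_{i,t}-\hat z_{i,t+1}\|\le b_{i,t+1}.$$
Indeed, the left side is zero for $i\in S_t$, and is at most $b_{i,t}\le b_{i,t+1}$ otherwise. By (7), $\|\hat z_{i,t+1}-c_{t+1}\|^2$ is within $4C_zb_{i,t+1}$ of $f_{i,t}$. Pair $S_{t+1}$ with $N_t$ and apply (8) to obtain
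$$\Phi(z_t,S_{t+1})\le\sum_{i\in S_{t+1}}f_{i,t}\le\sum_{j\in N_t}f_{j,t}+8C_zB_{t+1}=\Phi(z_t,S_t)-\rho_t+8C_zB_{t+1}.$$
Rearranging and using Lemma 3,
$$\begin{aligned}\rho_t&\le H(z_t,S_{t+1})-H(z_t,S_t)+8C_zB_{t+1}\\&\le H(z_{t+1},S_{t+1})-H(z_t,S_t)+8mC_z\delta_t+8C_zB_{t+1}.\end{aligned}$$
Sum over $t<T$ and add $\rho_T$. By Lemmas 2 and 3,
$$\mathcal R^*(T)\le4mC_z^2+8mC_z\Lambda_T+16mC_z(C_z+\Lambda_T)+4mC_z^2=24mC_z(C_z+\Lambda_T).$$
Finally, (6) follows from $\sum_{t<T}1/t\le1+\ln T$ and $\mathcal R\le\mathbb E\,\mathcal R^*$. ∎

**Remark.** One could instead score each comparator set with its own sample mean, using $F(z,S)=\sum_{i\in S}\mathrm{ReLU}(2z_i^\top c_S-\|z_i\|^2)$. The regret is logarithmic in this reading too. The Lipschitz bounds in Appendix B give $|F(z_t,S)-F(\hat z_t,S)|\le6C_z\sum_{i\in S}b_{i,t}$. Choose $S_t$ to maximize $F(\hat z_t,S)+6C_z\sum_{i\in S}b_{i,t}$ by searching over all $k$-sets. By (8), the regret is at most $12C_z\sum_t\sum_{i\in S_t}b_{i,t}$. This is at most $12DC_z(C_z+\Lambda_T)$, since the radii of one neighbor at its sampling times sum to at most $C_z+\Lambda_T$.

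## D The Proof of the Lower Bound (Theorem 5)

**The network.** Let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$. Use the identity activation, unit edge weights and no self-loops. The root has feature $e_0$. Its neighbor $i\in[D]$ has feature $0$ and one further neighbor, a leaf with feature $e_i$.

The training nodes lie in separate components. Each such component is a single edge whose two endpoints have the same feature $e_j$, with $j\ge1$. One endpoint has a label $ye_j$, with $y\in\mathbb R$.

Here $C_x=\sqrt2$, so the choices $C_\theta=C_z/\sqrt2$ and $C_g=C_d/\sqrt2$ give the required constants at $l=1$. We maintain
$$W_t^{(0)}=W_t^{(1)}=C_\theta\,\mathrm{diag}(1,w_{1,t},\dots,w_{D,t}),\qquad w_{i,t}\in[1/6,1].$$
For a training node of type $(j,y)$, the loss $\frac12\|h^{(2)}-ye_j\|^2$ has the same gradient in both layers. Its only possibly nonzero entry is in position $(j,j)$ and equals $(C_\theta^2w_{j,t}^2-y)C_\theta w_{j,t}$. A suitable $y$ makes this any number in $[-C_g/2,C_g/2]$.

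Put $\kappa=2C_\theta/C_g$. At step $t$ we can thus move any one $w_j$ by any amount up to $1/(\kappa t)$, including zero, while respecting the assumptions. The construction below needs finitely many types $(j,y)$, and we include all of them in the graph.

Since $z_{i,t}=C_\theta(e_0+w_{i,t}e_i)$,
$$\frac{r_{i,t}}{C_\theta^2}=1-\Big(1-\frac2D\Big)w_{i,t}^2,\qquad\frac{\tilde r_{i,t}}{C_\theta^2}=1-w_{i,t}^2+\frac2k\,w_{i,t}^2\mathbf 1\{i\in S_t\}.\tag{9}$$
In particular, the feedback does not depend on $w_{j,t}$ for $j\notin S_t$.

**Two costs.** In the *base state*, $k$ fixed neighbors, called anchors, have $w=1/2$. The other $m$ have $w=1$. Put $g=C_\theta^2/18$. From (9), using $D\ge3$ for $r$ and $k\ge3$ for $\tilde r$, we obtain:

1. In the base state, each sampled non-anchor adds at least $g$ to the regret. Its gap to an unsampled anchor is at least $C_\theta^2/4$ for $r$ and $C_\theta^2/12$ for $\tilde r$.
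2. Suppose one non-anchor $j$ is moved to $w_j=1/6$. Then every step with $j\notin S_t$ costs at least $g$. The gap between $j$ and any sampled neighbor is at least $2C_\theta^2/27$ for $r$ and $C_\theta^2/18$ for $\tilde r$.

**The schedule.** Put $T_0=\lceil m/\kappa\rceil$ and $T_{a+1}=\lceil e^\kappa T_a\rceil$. Each segment $[T_a,T_{a+1})$ has at least $\kappa T_a\ge m$ steps. It permits a total movement of
$$\sum_{t=T_a}^{T_{a+1}-1}\frac1{\kappa t}\ge\frac1\kappa\ln\frac{T_{a+1}}{T_a}\ge1 .$$
Also $T_{a+1}\le(e^\kappa+\kappa)T_a\le e^{2\kappa}T_a$.

Group the segments into *epochs* of three, and keep the base state outside the epochs completed by time $T$. Independently in each completed epoch, do nothing with probability $1/2$. Otherwise choose a non-anchor $j$ uniformly. Lower $w_j$ to $1/6$ during the first segment, hold it during the second, and restore it during the third.

**Regret of an epoch.** Condition on the sampler's randomness and on the earlier epochs. Let $Q$ be the set of non-anchors that the sampler selects in this epoch if nothing moves. In that case its regret is at least $g|Q|$.

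If instead some $j\notin Q$ moves, then by induction on time the sampler receives the same feedback and never selects $j$. It loses at least $gm$ in the middle segment. Its expected pathwise regret in the epoch is therefore at least
$$\frac12\,g|Q|+\frac{m-|Q|}{2m}\,gm=\frac{gm}2 .$$

For $T\ge T_0^2e^{12\kappa}$, the number of completed epochs is at least $\lfloor\ln(T/T_0)/(6\kappa)\rfloor\ge\ln T/(12\kappa)$. Pathwise regret is nonnegative at every step, so some fixed realization of the schedule has
$$\mathbb E\,\mathcal R^*(T)\ge\frac{gm\ln T}{24\kappa}=\frac{mC_zC_d\ln T}{1728}.$$
For this realization the rewards (1) are not random, so for them $\mathcal R(T)=\mathbb E\,\mathcal R^*(T)$. ∎

**Remark.** Thanos includes each neighbor with probability at least $k\gamma/D$, where $\gamma=\Theta(T^{-1/2})$ in [4]. If the network stays in the base state, its regret for (1) is at least $gmk\gamma T/D=\Omega(\sqrt T)$.

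## E The Upper Bound under Embedding Feedback (Theorem 6a)

**Reduction to estimating the mean.** Pair $S_t$ with an optimal set. A pair containing the probe costs at most $4C_z^2$. For any other pair $i\in S_t$, $j\notin S_t$, the index of $i$ is at most that of $j$. By Lemma 2, (7) and (8),
$$\begin{aligned}r_{j,t}-r_{i,t}&=\|z_{i,t}-c_t\|^2-\|z_{j,t}-c_t\|^2+2(z_{j,t}-z_{i,t})^\top(\bar z_t-c_t)\\&\le8C_zb_{i,t}+4C_z\|\bar z_t-c_t\|.\end{aligned}$$
Let $P$ be the number of periods begun by time $T$. Each has two probes, so Lemma 2 gives
$$\mathcal R^*(T)\le16mC_z(C_z+\Lambda_T)+8C_z^2P+4kC_z\sum_{t\le T}\|\bar z_t-c_t\|.\tag{10}$$

**Drift within a period.** We have $\tau_u\le2+\lambda u$ and $t_u\ge u+\lambda u(u-1)/2$. For $u\ge2$ this gives $t_u\ge u(1+\lambda u/4)$. The sum of $\delta_t$ over period $u$ is therefore at most $C_d\tau_u/t_u\le4C_d/u$.

Fix $s\ge4D$ and put $\epsilon=8C_d/s$. Each of the periods $s-2D,\dots,s$ then has total drift at most $\epsilon$.

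**Error of the estimate.** Let $s-n\le u<s$, and note that $n\le D$. Every neighbor is probed during periods $u-D,\dots,u-1$, so $b_{i,t_u}\le D\epsilon$ for all $i$.

Condition on everything preceding the draw of $J_u$, including the embeddings at step $t_u$. Then $Y_u-\bar z_{t_u}$ has mean zero, and its second moment is at most
$$\frac1D\sum_i\|z_{i,t_u}-\hat z_{i,t_u}\|^2\le D^2\epsilon^2 .$$
These errors are martingale differences, even in a non-oblivious environment, and hence orthogonal. Consequently
$$\mathbb E\Big\|\frac1n\sum_{u=s-n}^{s-1}(Y_u-\bar z_{t_u})\Big\|\le\frac{D\epsilon}{\sqrt n}\le n\epsilon .$$
For $t$ in period $s$ we also have $\|\bar z_t-\bar z_{t_u}\|\le(n+1)\epsilon\le2n\epsilon$. Projection onto $\mathbb B$ cannot increase the distance to $\bar z_t\in\mathbb B$, so $\mathbb E\|\bar z_t-c_t\|\le3n\epsilon=24nC_d/s$.

**Summation.** The expected contribution of period $s\ge4D$ to the last term of (10) is at most
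$$96knC_zC_d\,\frac{2+\lambda s}s=96C_z^2+\frac{192knC_zC_d}s .$$
The earlier periods contribute at most $8kC_z^2t_{4D}$, which does not depend on $T$. Hence $\mathbb E\,\mathcal R^*(T)\le104C_z^2P+O(\ln T)$.

From $T\ge t_P\ge\lambda(P-1)^2/2$ and $n\le2D^{2/3}$, we get
$$P\le1+\sqrt{2T/\lambda}\le1+2D^{1/3}\sqrt{kC_dT/C_z}.$$
This proves the bound. ∎

## F The Lower Bound under Embedding Feedback (Theorem 6b)

Dividing all embeddings by $C_z$ replaces $C_d$ by $C_d/C_z$ and divides the regret by $C_z^2$, so we assume $C_z=1$. We construct a random admissible environment and bound the expected regret of every deterministic sampler. Averaging over the sampler's randomness and then fixing the environment's random choices gives the theorem.

**Geometry.** Place two groups $K_+$ and $K_-$, each of $k$ neighbors, permanently at $(1/4,0)$ and $(-1/4,0)$. The remaining $M=D-2k\ge D/2$ neighbors are *far*. Far neighbor $i$ is at $(x_{i,t},y_i)$, where $|x_{i,t}|\le1/4$ and the $y_i$ alternate between $4/5$ and $-4/5$.

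The mean $(\bar x_t,\bar y)$ has $|\bar x_t|\le1/4$ and $|\bar y|\le1/5$. Its squared distance is at least $0.36$ to a far neighbor, and at most $0.29$ to a member of $K_\pm$. Thus the group on the side of $\bar x_t$ is optimal, and the regret of a step is the sum of the individual gaps of the sampled neighbors. Each far sample costs at least $1/15$. Each sample from the wrong group costs $|\bar x_t|$.

**Parameters.** Put
$$q=\lfloor M^{1/3}\rfloor,\qquad n=\lfloor(q/128)^2\rfloor,\qquad\delta=\frac{C_d}T,\qquad\tau=\Big\lceil\frac q{\sqrt{k\delta}}\Big\rceil,\qquad\epsilon=\delta\tau .$$
Then $k\tau\epsilon\ge q^2$, and $\delta\le\delta_t$ for $t\le T$. Since $\tau=\Theta(\sqrt T)$ and $\epsilon=\Theta(1/\sqrt T)$, for large $T$ we have
$$(q+1)\epsilon\le1/4,\qquad\tau\le2q/\sqrt{k\delta},\qquad6q\tau\le T .$$

**The process.** Divide time into *cycles* of length $6q\tau$, with local time $u=0,1,\dots$. After the last complete cycle, keep every $x_i=0$.

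For each cycle, independently draw uniform signs $\omega_1,\dots,\omega_q$ and one *mask* $\xi_i$ per far neighbor. If $n=0$, the masks are zero. If $n\ge1$, they are independent with density
$$f(x)=\frac1A\cos^2\Big(\frac{\pi x}{2A}\Big)\mathbf 1\{|x|\le A\},\qquad A=q\epsilon .$$

Split the interval $q\tau\le u<4q\tau$ into $q$ *blocks* of length $3\tau$. At position $p\in\{0,\dots,3\tau-1\}$ of block $a$, define the signal
$$\psi(u)=\omega_a\delta\min\{p,\ \tau,\ 3\tau-p\}.$$
Set $\psi=0$ outside the blocks. On the *plateau* $\tau\le p<2\tau$, the signal equals $\omega_a\epsilon$.

Let $u_i$ be the first local time at which far neighbor $i$ is sampled in this cycle, or $\infty$ if there is none. For $0\le u\le4q\tau$, set
$$x_i(u)=\min\Big\{1,\frac u{q\tau}\Big\}\,\xi_i+\psi(\min\{u,u_i\}).$$
A neighbor thus stops following the signal once it has been sampled. Between $u=4q\tau$ and $u=6q\tau$, move each $x_i$ linearly to zero.

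The value $\min\{u,u_i\}$ is determined by the samples before time $u$, so this is a valid non-oblivious process. We have $|x_i|\le(q+1)\epsilon\le\min\{1/4,\,2q\epsilon\}$. In each of the three phases, $x_i$ moves by at most $\delta$ per step. The process is therefore admissible.

**Each block is bad with probability at least $1/4$.** Call a far sample *fresh* if it is the first sample of that neighbor in the cycle. Fix block $a$. For $\omega\in\{+,-\}$, let $E_\omega$ be the event that at least one of the following holds:

- the block contains more than $n$ fresh samples;
- at least half of its $k\tau$ plateau samples lie outside $K_\omega$.

At least one of $E_+$ and $E_-$ always occurs. Call the block *bad* if $E_{\omega_a}$ occurs.

Condition on the earlier cycles, the earlier signs, and the identities and masks of the far neighbors sampled in this cycle before the block. These determine the sampler's history. That history involves neither $\omega_a$ nor the remaining masks, which therefore keep their original joint law.

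Within the block, a non-fresh sample returns a value determined by the conditioning or by an earlier observation. Let $O=(O_1,\dots,O_n)$ list the first coordinates of the first $n$ fresh observations, ordered by time and then by label. If there are fewer than $n$, pad the list with independent draws from $f$.

The decision to take an $(n+1)$-st fresh sample is made before its value is seen. If that decision is never made, $O$ determines all selections in the block. Hence $E_+$ and $E_-$ are both determined by $O$, in the same way under either sign.

Let $\mathbb P_\pm$ be the law of $O$ given $\omega_a=\pm$. If $n=0$, the two laws coincide. Otherwise, given $O_1,\dots,O_{j-1}$, the density of $O_j$ is $f(\cdot\mp h_j)$. Here $h_j\in[0,\epsilon]$ is the same function of the earlier observations under both signs, with $h_j=0$ for padding.

The function $\sqrt f$ is absolutely continuous, with $\|(\sqrt f)'\|_2^2=\pi^2/(4A^2)$. So for $0\le h\le\epsilon$,
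$$\int\sqrt{f(x-h)f(x+h)}\,dx=1-\frac12\big\|\sqrt f(\cdot-h)-\sqrt f(\cdot+h)\big\|_2^2\ge1-\frac{(2h)^2}2\cdot\frac{\pi^2}{4A^2}\ge1-\frac{\pi^2}{2q^2}.$$
Integrating out $O_n,\dots,O_1$ in turn, the Hellinger affinity $\beta=\int\sqrt{d\mathbb P_+\,d\mathbb P_-}$ satisfies
$$\beta\ge\Big(1-\frac{\pi^2}{2q^2}\Big)^n\ge1-\frac{n\pi^2}{2q^2}.$$
By Cauchy–Schwarz, the total variation distance satisfies
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{2(1-\beta)}\le\frac{\pi\sqrt n}q<\frac12 .$$
In both cases the block is bad with probability
$$\tfrac12\big(\mathbb P_+(E_+)+\mathbb P_-(E_-)\big)\ge\tfrac12(1-\mathrm{TV})\ge\tfrac14 .$$

**The masks barely move the mean.** Let $Z\le q$ be the number of bad blocks in the cycle, and let $\mathcal E$ be the event $|\sum_i\xi_i|\le M\epsilon/4$. If $n=0$, then $\mathcal E$ always holds. If $n\ge1$, then $q\ge128$, and Chebyshev's inequality gives
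$$\mathbb P(\mathcal E^c)\le\frac{16q^2}M\le\frac{16}q\le\frac18 .$$
Consequently $\mathbb E[Z\mathbf 1_{\mathcal E}]\ge q/4-q/8=q/8$.

**Bad blocks are costly.** We claim that on $\mathcal E$ the regret of the cycle is at least $2^{-18}q^2Z$.

If more than $M/4$ distinct far neighbors are sampled in the cycle, its regret is at least $M/60\ge q^2Z/60$, and the claim holds.

Otherwise at least $3M/4$ far neighbors follow the signal through all blocks. On the plateau of block $a$,
$$\omega_aD\bar x_t\ge\frac{3M\epsilon}4-\frac{M\epsilon}4-\frac{M\epsilon}4=\frac{M\epsilon}4 ,$$
where the subtracted terms bound the stopped signals and the sum of the masks. Hence $\omega_a\bar x_t\ge\epsilon/8$. Every plateau sample outside $K_{\omega_a}$ then costs at least $\min\{\epsilon/8,1/15\}=\epsilon/8$. So a bad block costs at least
$$\min\Big\{\frac{n+1}{15},\ \frac{k\tau\epsilon}{16}\Big\}\ge2^{-18}q^2 ,$$
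using $n+1>2^{-14}q^2$ and $k\tau\epsilon\ge q^2$. This proves the claim.

**Summation.** Each cycle has expected regret at least $2^{-21}q^3$. The number of complete cycles is at least
$$\frac T{12q\tau}\ge\frac{\sqrt{kC_dT}}{24q^2}.$$
Since $q\ge M^{1/3}/2\ge D^{1/3}/3$, we conclude that
$$\mathbb E\,\mathcal R^*(T)\ge\frac{2^{-21}}{72}\,D^{1/3}\sqrt{kC_dT}.$$
Undoing the normalization $C_z=1$ completes the proof. ∎
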